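# Relaxation in vectorial $L^\infty$-optimization problems with star-shaped gradient constraints

Claude

*Autonomous unpublished manuscript*

Let $\Omega$ be a bounded open subset of $\mathbf R^n$ and $H$ a continuous function of $m\times n$ matrices, positively homogeneous of degree one and positive away from the origin. We prove that the uniform limits of Lipschitz maps with $H(Du)\le1$ a.e. in $\Omega$ and $u=0$ on $\partial\Omega$ are exactly the Lipschitz maps which vanish on $\partial\Omega$ and have their gradients in the quasiconvex hull of $\{H\le1\}$. The dimensions are arbitrary, and $H$ need not be convex or symmetric. We also identify the relaxation of $\operatorname{ess\,sup}H(Du)$ and, when $\Omega$ is the interior of its closure, the limits of the power-law and penalty approximations of the constraint. Two results on compact sets $K$ of matrices lie behind this. Müller's sharp truncation theorem for convex sets holds whenever the quasiconvex hull of $K$ is star-shaped. If the hull is strictly star-shaped, then $Du\in K$ is solvable for all Dirichlet data whose gradients lie in a compact subset of its interior.

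## 1. Introduction

This paper is concerned with maximizing the integral

$$\int_\Omega f(x)\cdot u(x)\,dx \tag{1.1}$$

among Lipschitz maps $u:\overline\Omega\to\mathbf R^m$ which vanish on $\partial\Omega$ and obey

$$H(Du(x))\le1\quad\text{a.e. in }\Omega. \tag{1.2}$$

Here $\Omega\subset\mathbf R^n$ is bounded and open, $f\in C(\overline\Omega,\mathbf R^m)$, and

$$H\in C(\mathbf R^{m\times n}),\qquad H(\lambda\xi)=\lambda H(\xi)\ \text{ for }\lambda\ge0,\qquad H(\xi)>0\ \text{ for }\xi\ne0. \tag{1.3}$$

For $m=1$ and $f>0$, Ishii and Loreti [8] showed that the supremum is found by replacing $H$ with its convex envelope (see also [9]). They showed too that the convexified problem governs the limits, as $p,k\to\infty$, of

$$\inf\int_\Omega\Big[\frac1pH(Du)^p-f\cdot u\Big]dx\quad\text{and}\quad\inf\int_\Omega\big[k\operatorname{dist}(Du,K)-f\cdot u\big]dx, \tag{1.4}$$

where $K=\{H\le1\}$. Theorem 2.2 below settles the relaxation problem under (1.3) for all $m$ and $n$: the set $K$ is to be replaced by its quasiconvex hull $K^{qc}$. Theorem 6.1 treats the limits of (1.4), and of more general functionals, when $\Omega$ is the interior of its closure.

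The hull $K^{qc}$ is the natural candidate, since it describes the limits of maps which satisfy the constraint *in the mean*. The difficulty is to remove the small set on which such a map violates the constraint. Sharpening a lemma of Zhang [18], Müller [11] proved that if $K$ is compact and convex and $\int\operatorname{dist}(Du_j,K)\,dx\to0$, then a change of $u_j$ on sets of vanishing measure makes the distance tend to zero uniformly. He asked whether quasiconvexity of $K$ is enough. Recently Campos Cordero, Kalayanamit and Kristensen [5] showed that it is not when $m\ge4$ and $n\ge2$, even for path connected sets. Their positive results concern particular classes of $2\times2$ matrices and certain sets of conformal matrices. Theorem 2.4 gives a positive answer, in all dimensions, for every compact set whose quasiconvex hull is star-shaped. The set itself need not be quasiconvex.

A second motivation is the theory of the functionals $\operatorname{ess\,sup}H(Du)$. Barron, Jensen and Wang [4] characterized their lower semicontinuity by strong Morrey quasiconvexity. They also introduced the simpler weak Morrey quasiconvexity, which is in general a different condition [17, 15]. Power-law approximation leads to a third notion, curl-$\infty$ quasiconvexity [3]. The vectorial relaxation was computed in [14] for level convex $H$, and the general case is listed as open in [15]. Corollary 2.5 computes the relaxation, and shows that the three notions coincide, for continuous $H\ge0$ which are non-decreasing along rays and grow at least linearly.

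A third motivation is the Dirichlet problem for $Du\in K$. The general existence theorems of [7, 10, 13] either work within the rank-one convex hull or take an approximation property as a hypothesis. Theorem 2.3 gives existence for data with gradients in a compact subset of the interior of $K^{qc}$, provided that $K^{qc}$ is strictly star-shaped. An example shows that this goes beyond the rank-one convex hull.

The proof in [8] joins solutions by taking minima, an operation which is not available for maps. Our substitute is Proposition 3.3. It joins two uniformly close Lipschitz maps in such a way that, up to a small uniform error, their gradients are only multiplied by a scalar in $[0,1]$. This scalar vanishes on a separating wall which is folded on many scales. Related ideas are the construction of small Lipschitz functions with prescribed derivative on sets which meet curves in small length [2], and De Giorgi's averaging over nested layers. The later steps use the maximal function truncation of [1, 18] and Kirchheim's Baire category argument [10].

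The main results are stated in Section 2. Section 3 contains the gluing construction, Section 4 the truncation, and Section 5 the passage to exact solutions. The asymptotic problems are treated in Section 6, and a standard covering lemma is proved in the Appendix.

## 2. Relaxation in vectorial eikonal equations

Matrices carry the Euclidean norm, and $B_r=B(0,r)$. Let $X=X(\Omega)$ be the space of Lipschitz maps $\mathbf R^n\to\mathbf R^m$ which vanish outside $\Omega$. We write $\mathcal M$ for the centered Hardy–Littlewood maximal operator. Compact sets of matrices are assumed non-empty, and $K_\varepsilon=\{\xi\mid\operatorname{dist}(\xi,K)\le\varepsilon\}$.

A compact set $L$ is *star-shaped* if there is $\xi_0$ such that $\xi_0+t(L-\xi_0)\subset L$ for $0\le t<1$. It is *strictly star-shaped* if these sets lie in $\operatorname{Int}L$. In the proofs we take $\xi_0=0$, which amounts to subtracting a linear map.

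A continuous function $q$ is *quasiconvex* if $|B_1|\,q(\xi)\le\int_{B_1}q(\xi+D\varphi)\,dx$ for all $\xi$ and all $\varphi\in X(B_1)$. We denote the quasiconvex envelope of $q$ by $Qq$, and for compact $K$ we set

$$K^{qc}=\{\xi\mid q(\xi)\le\max_Kq\ \text{ for all quasiconvex }q\}.$$

This set is compact and lies between $K$ and $\operatorname{co}K$. The operation is monotone and idempotent, and $(tK+\xi)^{qc}=tK^{qc}+\xi$ for $t\ge0$. Consequently

$$(K^{qc})_\varepsilon\subset(K_\varepsilon)^{qc}, \tag{2.1}$$

and the hull of a star-shaped or strictly star-shaped set has the same property. We need two further known facts.

LEMMA 2.1. *Let $K$ be compact and $B$ a ball.*

*(a) $\xi\in K^{qc}$ if and only if $\inf\{\int_B\operatorname{dist}(\xi+D\varphi,K)\,dx\mid\varphi\in C_c^\infty(B,\mathbf R^m)\}=0$.*

*(b) If uniformly Lipschitz maps $u_j$ converge uniformly to $u$ in $B$ and $\int_B\operatorname{dist}(Du_j,K)\,dx\to0$, then $Du\in K^{qc}$ a.e. in $B$.*

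*Proof.* The hull is the zero set of $Q\operatorname{dist}(\cdot,K)$; see [18] and [12, Section 4]. Thus (a) is Dacorogna's formula for the envelope, and (b) follows from Morrey's lower semicontinuity theorem. Both results are in [6]. $\square$

For a continuous function $H$ with bounded sublevel sets we define

$$\widehat H(\xi)=\inf\{c\ge\min H\mid\xi\in\{H\le c\}^{qc}\}. \tag{2.2}$$

Taking the hull commutes with decreasing intersections of compact sets, so $\{\widehat H\le c\}=\{H\le c\}^{qc}$. Under (1.3), $\widehat H$ is the gauge of $\{H\le1\}^{qc}$, which for $m=1$ is the convex envelope of $H$.

THEOREM 2.2. *Assume (1.3). With respect to uniform convergence, the sets*

$$\mathcal A=\{u\in X\mid H(Du)\le1\text{ a.e. in }\Omega\}\quad\text{and}\quad\{u\in X\mid H(Du)=1\text{ a.e. in }\Omega\}$$

*both have the closure $\widehat{\mathcal A}=\{u\in X\mid\widehat H(Du)\le1\text{ a.e. in }\Omega\}$. In particular,*

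$$\sup_{u\in\mathcal A}\int_\Omega f\cdot u\,dx=\max_{u\in\widehat{\mathcal A}}\int_\Omega f\cdot u\,dx.$$

The next two theorems are proved in Sections 3–5.

THEOREM 2.3. *Let $K\subset\mathbf R^{m\times n}$ be compact, $u\in W^{1,\infty}(\Omega,\mathbf R^m)$ and $\sigma>0$.*

*(a) If $K^{qc}$ is strictly star-shaped and $Du$ lies a.e. in a compact subset of $\operatorname{Int}K^{qc}$, then there is $\varphi\in X$ with $|\varphi|\le\sigma$ and $Du+D\varphi\in K$ a.e. in $\Omega$.*

*(b) If $K^{qc}$ is star-shaped and $\operatorname{dist}(Du,K^{qc})\le\sigma/2$ a.e., then there is $\varphi\in X$ with $|\varphi|\le\sigma$ and $Du+D\varphi\in K_\sigma$ a.e. in $\Omega$.*

THEOREM 2.4. *Let $K\subset\mathbf R^{m\times n}$ be compact, with $K^{qc}$ star-shaped. For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $u\in W^{1,1}_{\rm loc}(\mathbf R^n,\mathbf R^m)$ and $h=\operatorname{dist}(Du,K)\in L^1(\mathbf R^n)$, then there is a Lipschitz map $v$ such that*

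$$Dv\in K_\varepsilon\ \text{ a.e. in }\mathbf R^n,\qquad v=u\ \text{ a.e. in }\{\mathcal Mh\le\delta\}.$$

*In particular, $|\{u\ne v\}|\le C(n)\,\delta^{-1}\int_{\mathbf R^n}\operatorname{dist}(Du,K)\,dx$.*

By [5, Theorem E], "star-shaped" cannot be weakened here to "path connected". The number $\delta$ comes from a compactness argument, and we obtain no estimate for it.

*Proof of Theorem 2.2.* The set $\widehat{\mathcal A}$ contains $\mathcal A$, and it is compact by Lemma 2.1(b) and the Arzelà–Ascoli theorem. Put $\Sigma=\{H=1\}$. Every point of $\{H<1\}$ lies on a segment of rank-one direction with endpoints in $\Sigma$. Since quasiconvex functions are rank-one convex, $\Sigma^{qc}=\{H\le1\}^{qc}$. This hull is strictly star-shaped about $0$, because $\{H\le1\}$ is. Given $u\in\widehat{\mathcal A}$, apply Theorem 2.3(a) to $\Sigma$ and $tu$, with $t<1$, and let $t\to1$ and $\sigma\to0$. $\square$

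COROLLARY 2.5. *Let $H:\mathbf R^{m\times n}\to[0,\infty)$ be continuous, with $H(t\xi)\le H(\xi)$ for $0\le t\le1$ and $\liminf_{|\xi|\to\infty}H(\xi)/|\xi|>0$. Put $S(u)=\operatorname{ess\,sup}_\Omega H(Du)$.*

*(a) For $u\in W^{1,\infty}(\Omega,\mathbf R^m)$,*

$$\operatorname*{ess\,sup}_\Omega\widehat H(Du)=\min\{\liminf_{j\to\infty}S(u_j)\mid u_j\to u\text{ weakly}^*\text{ in }W^{1,\infty}\},$$

*and the minimum is attained by a sequence with $u_j-u\in X$.*

*(b) For every $\xi$,*

$$\widehat H(\xi)=\inf_{\varphi\in X}\operatorname*{ess\,sup}_\Omega H(\xi+D\varphi)=\lim_{p\to\infty}\big(Q(H^p)(\xi)\big)^{1/p}. \tag{2.3}$$

Weak Morrey quasiconvexity means that $H$ equals the middle term of (2.3), with $\Omega$ a cube. Curl-$\infty$ quasiconvexity means that $H$ equals the last term. For the functions of the corollary, each is therefore equivalent to sequential weak* lower semicontinuity of $S$.

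*Proof.* If $S(u_j)\le c$ along a subsequence, Lemma 2.1(b) gives $\widehat H(Du)\le c$ a.e. For the converse, take $c=\operatorname{ess\,sup}\widehat H(Du)$ and apply Theorem 2.3(b) to the star-shaped set $\{H\le c\}$, with $\sigma\to0$. This proves (a), and shows that the infimum in (2.3) is at most $\widehat H(\xi)$. If $\varphi\in X$ and $H(\xi+D\varphi)\le c$ a.e. in $\Omega$, then $q(\xi)\le\max_{\{H\le c\}}q$ for every quasiconvex $q$, so $\widehat H(\xi)\le c$. This gives the first equality.

By Dacorogna's formula and Hölder's inequality, $(Q(H^p))^{1/p}$ is non-decreasing in $p$. It is at most $\widehat H$, since $Q(H^p)\le c^p$ on $\{H\le c\}$ and hence on its hull. Suppose that its limit at $\xi$ is less than $c$, and let $c'>c$. There are $\varphi_p\in C_c^\infty(B_1,\mathbf R^m)$ with $\int_{B_1}H(\xi+D\varphi_p)^pdx\le c^p|B_1|$. By the growth assumption,

$$\int_{B_1}\operatorname{dist}(\xi+D\varphi_p,\{H\le c'\})\,dx\le C(c/c')^p\to0.$$

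Lemma 2.1(a) gives $\widehat H(\xi)\le c'$, which proves the second equality. $\square$

We close this section with an example in which the rank-one convex hull is too small. It adapts a construction of Šverák ([16]; see also [5]). Let $n=2$ and $\mathbf R^m=\mathbf C^3\times\mathbf R^2$. Let $V$ be the space of the matrices

$$\xi(z,t):x\mapsto(z_1x_1,\ z_2x_2,\ z_3(x_1+x_2),\ tx),\qquad z\in\mathbf C^3,\ t\in\mathbf R.$$

Such a matrix has rank one only if $t=0$ and exactly one $z_i$ is non-zero. Hence $q=t^3-\operatorname{Re}(z_1z_2\overline{z_3})$ is affine on the rank-one lines of $V$. Put

$$w(x)=(-ie^{ix_1},-ie^{ix_2},-ie^{i(x_1+x_2)},x),\qquad\Gamma=\{sDw(x)\mid0\le s\le1,\ x\in\mathbf R^2\},$$

and $\xi_*=\xi(0,1)$. Then $q=0$ on $\Gamma$ and $q(\xi_*)=1$. Since $w(jx)/j\to\xi_*x$, we have $\xi_*\in\Gamma^{qc}$. Let $P$ be the orthogonal projection onto $V$, and

$$\tilde q(\xi)=q(P\xi)+\gamma(|\xi|^2+|\xi|^4)+k|\xi-P\xi|^2.$$

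Fix $\gamma>0$ so that $\tilde q<1$ on $\Gamma$. The second derivative of $\tilde q$ in a unit rank-one direction is positive for large $|\xi|$, whatever $k\ge0$ is. For bounded $\xi$ it is positive for directions close to $V$, by compactness, and for the remaining directions if $k$ is large. Thus $\tilde q$ is rank-one convex for some $k$. Choose $\varepsilon>0$ with $\tilde q<1$ on $\Gamma_\varepsilon$. This set is strictly star-shaped, so its gauge $H$ satisfies (1.3). As $\tilde q(\xi_*)>1$, the matrix $\xi_*$ lies outside the rank-one convex hull of $\{H\le1\}$. Nevertheless, (2.1) and Theorem 2.3(a) give a solution of $H(Du)=1$ a.e. in $\Omega$ with $u(x)=\xi_*x$ on $\partial\Omega$.

## 3. A gluing problem for Lipschitz maps

Fix $\kappa>1$. An open set $W\subset\mathbf R^n$ is called a *wall* if its complement is the union of two disjoint closed sets $E$ and $E'$, its *sides*, with

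$$\overline{B_1}\subset E,\qquad\mathbf R^n\setminus B_\kappa\subset E'.$$

The annulus $B_\kappa\setminus\overline{B_1}$ is a wall and contains every other one. Since $E$ is compact, the *gap* $\operatorname{dist}(E,E')$ is positive.

By a family of *bricks* we mean a locally finite family of pairwise disjoint compact sets. The following observation will be essential.

(W) *If bricks of diameter less than the gap are removed from a wall, what remains is a wall.*

Indeed, add to $E$ the bricks which meet $E$, and add all other bricks to $E'$. The two resulting sets are closed by local finiteness. They are disjoint because the bricks are disjoint and no brick meets both $E$ and $E'$.

In this section $C$ denotes constants depending only on $n$.

LEMMA 3.1. *For $1\le i\le n$ and $0<\lambda<1$ there are $g\in C^\infty(\mathbf R^n)$ and a family of bricks of diameter at most $C\lambda$ such that $|g|\le C\lambda^2$ and $|Dg|\le C$ in $\mathbf R^n$, and*

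$$|Dg-e_i|\le C\lambda\quad\text{outside the bricks.}$$

*Proof.* Take $i=1$ and write $x=(s,y)\in\mathbf R\times\mathbf R^{n-1}$. Choose $\chi\in C_c^\infty((-1,1)^{n-1})$ with $\chi\ge0$ and $\sum_{a\in\mathbf Z^{n-1}}\chi(y-a)=1$. (If $n=1$, there is a single term $\chi=1$.) Let $[a]$ be the class of $a$ modulo $2\mathbf Z^{n-1}$. To the $2^{n-1}$ classes $c$ assign pairwise disjoint closed intervals $I_c\subset(0,1)$ of positive length. Choose smooth $1$-periodic functions $\gamma_c$ with $\gamma_c'=1$ outside $I_c+\mathbf Z$. Set

$$g(s,y)=\lambda^2\sum_a\chi(y/\lambda-a)\,\gamma_{[a]}(s/\lambda^2),$$

and take as bricks the sets

$$\lambda^2(l+I_{[a]})\times\lambda(a+\operatorname{supp}\chi),\qquad l\in\mathbf Z,\ a\in\mathbf Z^{n-1}.$$

Two of them have disjoint first factors unless they have the same $l$ and the same class. In that case their second factors are disjoint.

Clearly $|g|\le C\lambda^2$ and $|D_yg|\le C\lambda$. The derivative $\partial_sg=\sum_a\chi(y/\lambda-a)\gamma'_{[a]}(s/\lambda^2)$ is bounded by $C$. Outside the bricks, every term with $\chi\ne0$ has $\gamma'_{[a]}=1$, so $\partial_sg=1$ there. $\square$

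LEMMA 3.2. *There is $C_0=C_0(n)$ with the following property. For each wall $W$ and $\eta>0$ there is a wall $W'\subset W$ such that, for every Lipschitz $y:B_\kappa\to\mathbf R^m$ with $|Dy|\le\Lambda$ a.e., some Lipschitz map $Ty$ with compact support in $W$ satisfies*

$$|Ty|\le\eta\Lambda,\qquad|D(Ty)|\le C_0\Lambda\ \text{ a.e.},\qquad|D(Ty)-Dy|\le\eta\Lambda\ \text{ a.e. in }W'.$$

It matters that $C_0$ does not depend on $W$, and that $W'$ does not depend on $y$.

*Proof.* We may take $\Lambda=1$. Let $d$ be the gap of $W$. The set $V_0$ of points at distance greater than $d/3$ from both sides is a wall with compact closure in $W$. Choose $\zeta\in C_c^\infty(W)$ with $0\le\zeta\le1$ and $\zeta=1$ on $V_0$. Then choose $r>0$ with

$$2r\le\eta,\qquad r\|D\zeta\|_\infty\le1,\qquad r<\operatorname{dist}(\operatorname{supp}\zeta,\partial B_\kappa).$$

Let $\eta'\in(0,1)$. For $i=1,\dots,n$ in turn, take $g_i$ from Lemma 3.1, with bricks smaller than the gap of $V_{i-1}$, and remove these bricks from $V_{i-1}$. By (W), the result $V_i$ is a wall. Put $W'=V_n$ and $g=(g_1,\dots,g_n)$. If $\lambda$ is small enough at each step, then

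$$|g|\le\eta'r\ \text{ and }\ |Dg|\le C\ \text{ in }\mathbf R^n,\qquad|Dg-I|\le\eta'\ \text{ in }W'.$$

Let $y_r$ be the standard mollification of $y$ at radius $r$. Near $\operatorname{supp}\zeta$ we have $|y-y_r|\le r$, $|Dy_r|\le1$ and $|D^2y_r|\le C/r$. Define

$$z=y-y_r+\sum_ig_i\,\partial_iy_r,\qquad Ty=\zeta z.$$

Then $|z|\le2r$ and

$$Dz-Dy=Dy_r\,(Dg-I)+\sum_ig_i\,D\partial_iy_r.$$

The right side is bounded by $C$ on $\operatorname{supp}\zeta$, and by $C\eta'$ on $W'$. Hence $|D(Ty)|\le|Dz|+2\le C_0$. Since $Ty=z$ on $W'$, it remains to choose $\eta'$ with $C\eta'\le\eta$. $\square$

We write $[0,\xi]=\{t\xi\mid0\le t\le1\}$.

PROPOSITION 3.3. *For $\kappa>1$ and $\varepsilon,\Lambda>0$ there is $\omega=\omega(\varepsilon,\Lambda,\kappa)>0$ with the following property. Let $v,w$ be Lipschitz maps on $B(x_0,\kappa r)$ with $|Dv|,|Dw|\le\Lambda$ a.e. and $|v-w|\le\omega r$. Then there is a Lipschitz map $z$ on this ball such that $z=w$ in $B(x_0,r)$, $z-v$ has compact support, $|z-v|\le\varepsilon r$, and*

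$$\operatorname{dist}\big(Dz(x),\,[0,Dv(x)]\cup[0,Dw(x)]\big)\le\varepsilon\quad\text{a.e.} \tag{3.1}$$

*Proof.* By scaling we take $x_0=0$ and $r=1$. Choose $N\in\mathbf N$ and $\eta>0$ with $(\Lambda+1)(\eta+C_0/N)\le\varepsilon/2$. Starting from the annulus $W_0$, apply Lemma 3.2 $N$ times. This gives walls $W_0\supset W_1\supset\dots\supset W_N$, and we write $T_k$ for the operation associated with $W_{k-1}$ and $W_k$.

Let $\theta\in C_c^\infty(B_\kappa)$, $0\le\theta\le1$, be equal to $1$ near the inner side of $W_N$ and to $0$ near its outer side. Choose $\omega\le\varepsilon/2$ with $\omega\|D\theta\|_\infty\le1$. None of these choices involves $v$ or $w$. Now set

$$y=\theta w+(1-\theta)v,\qquad z=y-\frac1N\sum_{k=1}^NT_ky,\qquad t=1-\frac1N\sum_{k=1}^N\mathbf 1_{W_k}.$$

We have $|Dy|\le\Lambda+1$. Thus $|z-v|\le\omega+(\Lambda+1)\eta\le\varepsilon$. Also $z=w$ in $B_1$, and $z-v$ has compact support. By Lemma 3.2,

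$$|D(T_ky)-\mathbf 1_{W_k}Dy|\le(\Lambda+1)\big(\eta+C_0\mathbf 1_{W_{k-1}\setminus W_k}\big)\quad\text{a.e.}$$

The sets $W_{k-1}\setminus W_k$ are disjoint, so averaging over $k$ gives

$$|Dz-tDy|\le(\Lambda+1)(\eta+C_0/N)\le\varepsilon\quad\text{a.e.}$$

In $W_N$ we have $t=0$. Outside $W_N$ we have $0\le t\le1$, and $Dy$ equals $Dv$ or $Dw$. This proves (3.1). $\square$

If $L$ is star-shaped about $0$, then $\operatorname{dist}(t\xi,L)\le\operatorname{dist}(\xi,L)$ for $0\le t\le1$. Therefore (3.1) implies, at almost every point,

$$\operatorname{dist}(Dz,L)\le\max\{\operatorname{dist}(Dv,L),\operatorname{dist}(Dw,L)\}+\varepsilon. \tag{3.2}$$

The choice $L=\{0\}$ gives a bound for $|Dz|$.

## 4. A truncation problem for gradients

Here we prove Theorem 2.4 for quasiconvex sets. Throughout this section $L=L^{qc}$ is compact and star-shaped about $0$, and $R=\max_L|\xi|$.

Two elementary facts will be used without comment. The gradients of two Sobolev maps agree a.e. on the set where the maps agree. A countable sum of uniformly Lipschitz maps on $\mathbf R^n$, which vanish outside pairwise disjoint open sets, is Lipschitz.

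PROPOSITION 4.1. *Theorem 2.4 holds for $K=L$.*

The plan is to replace $u$ by an exact solution on each ball of a Whitney covering and to join these solutions by Proposition 3.3. The exact solutions come from the next lemma.

LEMMA 4.2. *For $\Lambda,\eta>0$ there is $\gamma>0$ with the following property. If $u$ is Lipschitz on $B=B(x_0,2r)$, $|Du|\le\Lambda$ a.e. and $\int_B\operatorname{dist}(Du,L)\,dx\le\gamma|B|$, then there is a Lipschitz map $w$ on $B$ with $Dw\in L$ a.e. and $|w-u|\le\eta r$.*

*Proof.* Normalize so that $x_0=0$, $r=1$ and $u(0)=0$. A sequence of counterexamples with $\gamma\to0$ has a uniformly convergent subsequence. By Lemma 2.1(b) its limit $w$ satisfies $Dw\in L$ a.e., a contradiction. $\square$

*Proof of Proposition 4.1.* We may assume that $\varepsilon<1$. Let $0<\delta<2^{-n}$, to be fixed below, and put

$$G=\{\mathcal Mh>\delta\},\qquad G_1=\{\mathcal Mh>1\}\subset G.$$

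These sets are open and have finite measure.

We first reduce to a Lipschitz map. Outside $G_1$ we have $\mathcal M|Du|\le R+1$. At Lebesgue points of $u$ there is the standard inequality

$$|u(x)-u(y)|\le C|x-y|\big(\mathcal M|Du|(x)+\mathcal M|Du|(y)\big).$$

By Lipschitz extension we obtain a map $u_0$ with $u_0=u$ a.e. outside $G_1$ and $|Du_0|\le\Lambda$, where $\Lambda\ge R$ depends only on $m$, $n$ and $R$. The function $h_0=\operatorname{dist}(Du_0,L)$ satisfies $h_0\le h+\Lambda\mathbf 1_{G_1}$ a.e., and $h_0\le\delta$ a.e. outside $G$.

Let $x\notin G$, $r>0$ and $y\in G_1\cap B(x,r)$. The mean of $h$ over some ball $B(y,s)$ exceeds $1$. If $s\ge r$, this ball would lie in $B(x,2s)$ and the mean would be at most $2^n\delta<1$. So $s<r$, and $\mathcal M(h\mathbf 1_{B(x,2r)})(y)>1$. The weak type inequality now gives $|G_1\cap B(x,r)|\le C\delta r^n$. Hence

$$\int_{B(x,r)}h_0\,dx\le C_1\delta\,|B_r|\qquad\text{for }x\notin G,\ r>0, \tag{4.1}$$

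where $C_1=C_1(m,n,R)$.

Next we fix the constants. Let $\rho=\frac18\operatorname{dist}(\cdot,\mathbf R^n\setminus G)$. Take the balls $U_j=B(x_j,r_j)$, $U_j^*=B(x_j,2r_j)$ and the index classes $J_1,\dots,J_N$ from Lemma A in the Appendix, where $N=N(n)$. Define, in decreasing order of the index,

$$\varepsilon_N=\frac{\varepsilon}{N+1},\qquad\varepsilon_{k-1}=\min\Big\{\varepsilon_k,\frac{\omega(\varepsilon_k,\Lambda+1,2)}{3N}\Big\}\quad(k=N,\dots,1).$$

With $s_k=\varepsilon_0+\dots+\varepsilon_k$ we have

$$s_N\le\varepsilon,\qquad3s_{k-1}\le\omega(\varepsilon_k,\Lambda+1,2). \tag{4.2}$$

Each $U_j^*$ lies in a ball of radius $10r_j$ centered outside $G$. By (4.1), the mean of $h_0$ over $U_j^*$ is at most $5^nC_1\delta$. We fix $\delta\le\varepsilon_0$ so small that Lemma 4.2 yields maps $w_j$ on $U_j^*$ with

$$Dw_j\in L\ \text{ a.e.},\qquad|w_j-u_0|\le\varepsilon_0r_j. \tag{4.3}$$

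This choice of $\delta$ depends only on $L$ and $\varepsilon$.

We now construct Lipschitz maps $u_1,\dots,u_N$ on $\mathbf R^n$ such that

$$|u_k-u_0|\le\tfrac43s_k\rho,\qquad|Du_k|\le\Lambda+s_k\ \text{ a.e.},\qquad\operatorname{dist}(Du_k,L)\le s_k\ \text{ a.e. in }A_k, \tag{4.4}$$

where $A_k$ is the union of $\mathbf R^n\setminus G$ and the balls $U_j$ with $j\in J_1\cup\dots\cup J_k$. For $k=0$ these properties hold. Suppose that they hold for $k-1$, and let $j\in J_k$. On $U_j^*$ we have $\frac34r_j\le\rho\le\frac54r_j$, so (4.3) and (4.4) give

$$|u_{k-1}-w_j|\le\big(\tfrac53s_{k-1}+\varepsilon_0\big)r_j\le3s_{k-1}r_j.$$

By (4.2), Proposition 3.3 applies to $u_{k-1}$ and $w_j$, with tolerance $\varepsilon_k$, and produces a map $z_j$. The balls $U_j^*$, $j\in J_k$, are disjoint. Let $u_k=z_j$ on each of them and $u_k=u_{k-1}$ elsewhere.

The first inequality in (4.4) follows from $|z_j-u_{k-1}|\le\varepsilon_kr_j\le\frac43\varepsilon_k\rho$. The second follows from (3.2) for the set $\{0\}$. The third holds in $A_{k-1}$ by (3.2), and in $U_j$, $j\in J_k$, because $u_k=w_j$ there.

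Finally $A_N=\mathbf R^n$, and $\rho=0$ outside $G$. Thus $v=u_N$ has the required properties. $\square$

## 5. Exact solutions of differential inclusions

Let $L=K^{qc}$ and $R=\max_L|\xi|$. If $L$ is strictly star-shaped about $0$, a compact set lies in $\operatorname{Int}L$ exactly when it lies in $tL$ for some $t\in[0,1)$. We call a locally Lipschitz map $v$ on $\Omega$ a *strict subsolution* if $Dv\in tL$ a.e. for some such $t$.

LEMMA 5.1. *Let $L$ be strictly star-shaped about $0$, let $v$ be a strict subsolution, and let $\gamma>0$. There is $\varphi\in X$ such that $v+\varphi$ is a strict subsolution, $|\varphi|\le\gamma$ and $\int_\Omega\operatorname{dist}(Dv+D\varphi,K)\,dx\le\gamma$.*

*Proof.* Let $0<\alpha<1/2$. Choose $t\in[1-\alpha,1)$ with $Dv\in tL$ a.e., and $\varepsilon\in(0,1)$ with $(tL)_\varepsilon\subset\operatorname{Int}L$. Below, $C$ depends only on $n$ and $R$.

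We claim that for each $\xi\in tL$ there is $\psi_\xi\in X(B_1)$ with

$$\xi+D\psi_\xi\in(tL)_\varepsilon\ \text{ a.e.},\qquad\int_{B_1}\operatorname{dist}(\xi+D\psi_\xi,K)\,dx\le C\alpha. \tag{5.1}$$

Let $0<\beta<\alpha$. Since $tL=(tK)^{qc}$, Lemma 2.1(a) provides $\psi\in C_c^\infty(B_{1-\alpha},\mathbf R^m)$ with

$$\int_{B_{1-\alpha}}\operatorname{dist}(\xi+D\psi,tK)\,dx\le\beta.$$

The function $h=\operatorname{dist}(\xi+D\psi,tL)$ vanishes outside $B_{1-\alpha}$ and has integral at most $\beta$. So $\mathcal Mh\le\beta/|B_\alpha|$ outside $B_1$. Let $\delta$ be given by Proposition 4.1 for $tL$ and $\varepsilon$. If $\beta$ is small, the set $\{\mathcal Mh>\delta\}$ lies in $B_1$ and has measure at most $\alpha$.

Apply Proposition 4.1 to $\xi x+\psi(x)$ and write the result as $\xi x+\psi_\xi(x)$. Then $\psi_\xi\in X(B_1)$, the first part of (5.1) holds, and $|\{\psi_\xi\ne\psi\}|\le\alpha$. The second part follows from $\operatorname{dist}(\cdot,K)\le\operatorname{dist}(\cdot,tK)+\alpha R$, from $\operatorname{dist}(\cdot,K)\le2R$ on $L$, and from $|B_1\setminus B_{1-\alpha}|\le C\alpha$.

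At almost every $x_0\in\Omega$ the map $v$ is differentiable and $\xi=Dv(x_0)\in tL$. Let $\ell$ be its tangent affine map there. For all small $r$, Proposition 3.3 applies to $v$ and $\ell$ on $B=B(x_0,(1+\alpha)r)$. By (3.2), the resulting map has its gradient in $(tL)_\varepsilon$, and it equals $\ell$ on $B(x_0,r)$. Adding $r\psi_\xi((x-x_0)/r)$, we obtain a map $z$ such that $z-v$ has compact support in $B$ and

$$|z-v|\le Cr,\qquad Dz\in(tL)_\varepsilon\ \text{ a.e.},\qquad\int_B\operatorname{dist}(Dz,K)\,dx\le C\alpha|B|.$$

By Vitali's theorem, almost all of $\Omega$ is covered by disjoint balls $B\subset\Omega$ of this kind with $r\le\alpha$. Let $\varphi$ be the sum of the corresponding maps $z-v$, and take $\alpha$ small. $\square$

*Proof of Theorem 2.3.* (a) We follow the method of [10]. Let $Y$ be the uniform closure of the set of $\varphi\in X$ for which $u+\varphi$ is a strict subsolution. It is a complete metric space of uniformly Lipschitz maps in $X$, and $0\in Y$.

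The map $\varphi\mapsto D\varphi$ from $Y$ to $L^1$ is a pointwise limit of continuous maps, namely the mollified gradients. By Baire's theorem its points of continuity are dense. Let $\varphi$ be one with $|\varphi|\le\sigma$. By Lemma 5.1 there are $\varphi_j\in Y$ which converge uniformly to $\varphi$ and satisfy $\int_\Omega\operatorname{dist}(Du+D\varphi_j,K)\,dx\to0$. Then $D\varphi_j\to D\varphi$ in $L^1$, and so $Du+D\varphi\in K$ a.e. in $\Omega$.

(b) Put $L'=(K_\sigma)^{qc}$. By (2.1), $L_\sigma\subset L'$, so $L_{\sigma/2}$ is a compact subset of $\operatorname{Int}L'$. For $0\le t<1$ and $|\xi|\le(1-t)\sigma$ we have

$$tK_\sigma+\xi\subset(tK)_\sigma\subset L_\sigma\subset L',$$

and therefore $tL'+\xi\subset L'$. Thus $L'$ is strictly star-shaped, and (a) applies to $K_\sigma$. $\square$

*Proof of Theorem 2.4.* Let $\delta\le\varepsilon$ be a constant of Proposition 4.1 for $L$ and $\varepsilon/2$, and put $G=\{\mathcal Mh>\delta\}$. Since $\operatorname{dist}(Du,L)\le h$, there is a Lipschitz map $v_0$ with $Dv_0\in L_{\varepsilon/2}$ a.e. and $v_0=u$ a.e. outside $G$. Almost everywhere outside $G$ we have $\operatorname{dist}(Dv_0,K)=h\le\varepsilon$. Apply Theorem 2.3(b) to $v_0$, with $\sigma=\varepsilon$, in the intersection of $G$ with each open unit cube of the integer lattice. Adding all the corrections to $v_0$ gives $v$. The bound on $|\{u\ne v\}|$ is the weak type inequality. $\square$

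## 6. Two asymptotic problems

In this section we assume (1.3) and put $K=\{H\le1\}$ and $R=\max_K|\xi|$. We assume also that $\Omega$ is the interior of $\overline\Omega$, as is the case for Lipschitz domains. Let $F$ be continuous on $\overline\Omega\times\mathbf R^m\times\mathbf R^{m\times n}$ with $|F(x,z,\xi)|\le C(1+|z|+|\xi|)$. No convexity of $F$ is required. Define $\mathcal F(u)=\int_\Omega F(x,u,Du)\,dx$ and

$$I_p(u)=\frac1p\int_\Omega H(Du)^pdx+\mathcal F(u),\qquad J_k(u)=k\int_\Omega\operatorname{dist}(Du,K)\,dx+\mathcal F(u).$$

Let $i_p$ and $l_k$ be their infima over $W_0^{1,p}(\Omega,\mathbf R^m)$ and $W_0^{1,1}(\Omega,\mathbf R^m)$, respectively, and let $i_\infty=\inf_{\mathcal A}\mathcal F$.

THEOREM 6.1. *Under the assumptions of this section:*

*(a) $\lim_{p\to\infty}i_p=\lim_{k\to\infty}l_k=i_\infty$.*

*(b) If $I_p(u_p)-i_p\to0$, then there are $v_p\in\mathcal A$ with $\|u_p-v_p\|_{W^{1,1}}\to0$ and $\mathcal F(v_p)\to i_\infty$. The same holds for $J_k$.*

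For $F=-f(x)\cdot z$ these are the problems (1.4). By Theorem 2.2, every sequence of their quasi-minimizers with parameter tending to infinity has a subsequence which converges in $L^1$ to a maximizer of (1.1) over $\widehat{\mathcal A}$.

The theorem rests on a stability property of the constraint in the strong topology.

PROPOSITION 6.2. *If $u_j\in W_0^{1,1}(\Omega,\mathbf R^m)$ and $\int_\Omega\operatorname{dist}(Du_j,K)\,dx\to0$, then $\inf_{v\in\mathcal A}\|Du_j-Dv\|_{L^1(\Omega)}\to0$.*

*Proof.* It suffices to prove this along a subsequence. Extend $u_j$ by zero, and recall that $0\in K$. Theorem 2.4, with $\varepsilon$ tending slowly to zero, gives Lipschitz maps $v_j$ with

$$\|\operatorname{dist}(Dv_j,K)\|_\infty\to0,\qquad|\{u_j\ne v_j\}|\to0.$$

Since $|Du_j|\le R+\operatorname{dist}(Du_j,K)$, we have $\|Du_j-Dv_j\|_{L^1}\to0$. The $v_j$ are uniformly Lipschitz and tend to zero in measure outside $\overline\Omega$. We may therefore assume that they converge locally uniformly to a map $v$. This map vanishes on the closure of $\mathbf R^n\setminus\overline\Omega$, which is $\mathbf R^n\setminus\Omega$.

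It remains to restore the boundary values. Fix $\varepsilon\in(0,1)$ and put $b(x)=\operatorname{dist}(x,\mathbf R^n\setminus\Omega)\,e_1\in\mathbf R^m$. The sets $\{x\in\Omega\mid v+\lambda b=0\}$ are disjoint for different $\lambda$, so one with $0<\lambda<\varepsilon$ is a null set. For this $\lambda$ choose $s>0$ such that $Z=\{x\in\Omega\mid|v+\lambda b|\le2s\}$ has measure less than $\varepsilon$.

Take a smooth $\tau:[0,\infty)\to[0,1]$ which vanishes near $0$, equals $1$ on $[s,\infty)$, and satisfies $a|\tau'(a)|\le\varepsilon$. A slowly varying function of $\log a$ will do. The map $\Phi(y)=\tau(|y|)y$ satisfies $|D\Phi(y)-\tau(|y|)I|\le\varepsilon$. Put $z_j=\Phi(v_j+\lambda b)$ in $\Omega$ and $z_j=0$ elsewhere.

For large $j$, the map $z_j$ vanishes near $\partial\Omega$ and equals $v_j+\lambda b$ in $\Omega\setminus Z$. Since $K$ is star-shaped about $0$, we also have $Dz_j\in K_{C\varepsilon}$ a.e., with $C$ independent of $\varepsilon$. Let $c_\varepsilon$ be the maximum of $H$ on $K_{C\varepsilon}$. Then $z_j/c_\varepsilon\in\mathcal A$ and

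$$\limsup_{j\to\infty}\|D(z_j/c_\varepsilon)-Dv_j\|_{L^1(\Omega)}\le C(\varepsilon+c_\varepsilon-1).$$

The right side tends to zero with $\varepsilon$. $\square$

*Proof of Theorem 6.1.* Testing with elements of $\mathcal A$ gives

$$l_k\le i_\infty,\qquad i_p\le i_\infty+|\Omega|/p. \tag{6.1}$$

By Poincaré's inequality,

$$J_k(u)\ge(k-C)\int_\Omega\operatorname{dist}(Du,K)\,dx-C, \tag{6.2}$$

with $C$ independent of $k$. Moreover, for fixed $k$ and all large $p$,

$$\frac1pH(\xi)^p\ge k\operatorname{dist}(\xi,K)-\frac1k\quad\text{for all }\xi. \tag{6.3}$$

Indeed, $\operatorname{dist}(\xi,K)\le R(H(\xi)-1)_+$, so the right side of (6.3) is non-positive when $H(\xi)\le a:=1+1/(k^2R)$. When $H(\xi)>a$, the left side is at least $kRH(\xi)$ as soon as $a^{p-1}\ge pkR$.

By (6.1)–(6.3), the infima are finite for large values of the parameter, and the quasi-minimizers of either problem satisfy $\int_\Omega\operatorname{dist}(Du,K)\,dx\to0$. We continue with $I_p$; the argument for $J_k$ is identical.

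Proposition 6.2 and Poincaré's inequality give $v_p\in\mathcal A$ with $\|u_p-v_p\|_{W^{1,1}}\to0$. The maps $v_p$ and their gradients are uniformly bounded. By the continuity and linear growth of $F$, for each $\eta>0$ there is $C_\eta$ with

$$|F(x,u_p,Du_p)-F(x,v_p,Dv_p)|\le\eta+C_\eta\big(|u_p-v_p|+|Du_p-Dv_p|\big).$$

Thus $\mathcal F(u_p)-\mathcal F(v_p)\to0$, and

$$i_\infty\le\mathcal F(v_p)\le I_p(u_p)+o(1)=i_p+o(1).$$

Together with (6.1), this proves (a) and (b). $\square$

## Appendix

LEMMA A. *Let $G\ne\mathbf R^n$ be open and $\rho=\frac18\operatorname{dist}(\cdot,\mathbf R^n\setminus G)$. There are at most countably many points $x_j\in G$ such that, with $r_j=\rho(x_j)$, the balls $U_j=B(x_j,r_j)$ cover $G$, and $\frac34r_j\le\rho\le\frac54r_j$ on $U_j^*=B(x_j,2r_j)\subset G$. The indices can be split into $N=N(n)$ classes in each of which the balls $U_j^*$ are pairwise disjoint.*

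*Proof.* The function $\rho$ has Lipschitz constant $1/8$, which gives the bounds on $U_j^*$. Take a maximal set of points $x_j\in G$ for which the balls $B(x_j,r_j/4)$ are disjoint. For each $x\in G$ there is $j$ with

$$|x-x_j|<\tfrac14(\rho(x)+r_j)\le\tfrac12r_j+\tfrac1{32}|x-x_j|,$$

so that $x\in U_j$. If $U_i^*$ meets $U_j^*$, then $3/5\le r_i/r_j\le5/3$. By comparison of volumes, each $U_j^*$ meets fewer than $N(n)$ of the others. Assign to each $j$ in turn a class not yet used by any of these neighbors. $\square$
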